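# A Short Proof of the Asymptotic Optimality of the Gradient Scheduling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch serves $N$ saturated users in discrete time. Its state is a finite irreducible Markov chain, and each state offers finitely many service rate vectors. Stolyar (2005) proved that, as the averaging parameter tends to zero, the gradient scheduling algorithm drives the throughputs to the maximizer of a strictly concave utility, uniformly over bounded sets of initial states. The utility is either continuously differentiable on the closed orthant or, as in proportional fairness, a sum of one-variable continuously differentiable terms that tend to $-\infty$ at zero.

We give a short, self-contained proof under the same assumptions. It consists of one Lyapunov recursion along sample paths and, for the singular utilities, one counting argument. It uses no fluid limit, differential inclusion, or weak convergence. Uniform attraction of fluid sample paths follows as a corollary.

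*Subject classifications:* queues: algorithms, optimization; networks: stochastic.

## 1. Introduction

Suppose that $N$ users, who never run out of data, share a switch whose random state determines the service rate vectors available in each time slot. The achievable long-run throughputs form a convex compact set $V$. The aim is to operate at the point $u^*\in V$ that maximizes a strictly concave utility $H$.

The gradient algorithm keeps an exponentially weighted average $X(t)$ of past service, with a small weight $\beta$ on the latest slot. In each slot it selects an available rate vector with the largest scalar product with $\nabla H(X(t))$. For $H(u)=\sum_n\log u_n$ this is the proportional fair scheduler.

Stolyar (2005) established two properties of this algorithm. They hold for a finite irreducible state chain, finite decision sets, and the two types of utility function recalled in §4.

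**Property 1 (Asymptotic Optimality).** For small $\beta$, after a time of order $1/\beta$, the vector $X(t)$ is close to $u^*$ in probability, and expected throughputs over long intervals are close to $u^*$.

**Property 2 (Attraction).** The fluid sample paths, which are limits of the trajectories $X(\lfloor\tau/\beta\rfloor)$ as $\beta\downarrow0$, converge to $u^*$ as $\tau\to\infty$.

Both properties are uniform over bounded sets of initial vectors. They are Theorems 1, 2, and 4 and Corollary 1 of that paper, and we reprove all four statements.

The original proof first shows that the scaled processes have weak limits carried by fluid sample paths. It derives a differential inclusion, a boundary condition, and a compactness property for these paths. It then shows that the paths approach $V$, stay away from the boundary of the orthant when $H$ is singular, and climb $H$. The earlier attraction results of Kushner and Whiting (2002) and Agrawal and Subramanian (2002) restrict the rate region, restrict the dynamics or the initial state, and exclude singular utilities.

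The closest short argument that we know is due to Neely (2017). He treats the algorithm as a stochastic version of the method of Frank and Wolfe (1956) and obtains explicit error bounds without fluid limits. He assumes independent and identically distributed states, a nondecreasing utility with Lipschitz gradient, and a zero initial vector, so neither Markov states nor $\sum_n\log u_n$ are covered. AmaniHamedani and Walton (2026) use a similar recursion in a repeated game, with a Lipschitz gradient and step size $1/t$. Yang et al. (2026) handle the singularity of generalized-mean welfare for a related greedy rule with independent and identically distributed items. We know of no short proof in the generality of Stolyar's theorems.

Our proof has three ingredients.

- **One Lyapunov function for all initial states.** Let $L$ be the gap between $H$ and its tangent plane at $u^*$. It vanishes only at $u^*$, and it satisfies a one-slot inequality both inside and outside $V$. The distance to $V$ therefore need not be tracked.
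- **Subtraction of the noise.** We subtract from $X(t)$ the accumulated fluctuation of an optimal static schedule. The corrected sequence satisfies a contraction inequality in every slot, up to a negligible error. Only the empirical frequencies of the switch states matter.
- **A count of slots.** For singular utilities, a pigeonhole argument bounds every $X_n$ away from zero by time $1/\beta$, uniformly over bounded initial vectors.

Several of these tools are borrowed. The function $L$ is a Bregman (1967) divergence. Bach (2015) identifies the deterministic Frank–Wolfe method with mirror descent, and the divergence that contracts in his analysis is the dual form of $L$. Subtracting accumulated noise is the perturbed state device of stochastic approximation (see Kushner and Yin 2003). Neely (2017) uses the slotwise comparison with a static schedule and the telescoping identity (15). The priority that a singular utility gives to starved users also underlies Lemma 2(ii) of Stolyar (2005). Our contribution is the counting argument, and the combination of these tools into a direct proof of the full result.

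Sections 2–5 set up the model, and §6 states the optimality theorems. Section 7 proves the sample path estimate and Property 2, and §8 deduces Property 1. Section 9 compares the two proofs and gives extensions.

## 2. Notation

We write $R^N_+$ for the nonnegative orthant, $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, and $\mathbf 1$ for $(1,\dots,1)$. The distance from $x$ to a set $V$ is $\rho(x,V)$. By convention, $(+\infty)\cdot0=0$. Slots $s,t$ are nonnegative integers, and $\tau$ denotes real scaled time. Limits $\beta\downarrow0$ are taken along an arbitrary sequence in $(0,1/2]$. In this range,
$$1-\beta\ge e^{-2\beta}.\tag{1}$$

## 3. The Model

The switch state $m(t)$ is an irreducible Markov chain on a finite set $M$, with stationary probabilities $\pi_m>0$. Its transition law does not depend on $\beta$.

In state $m$ the scheduler picks a decision $k$ from a finite nonempty set $K(m)$, and the users receive the service vector $\mu^m(k)\in R^N_+$. The decision *serves* user $n$ if $\mu^m_n(k)>0$. Every user is assumed to be served by some decision in some state. Let $\bar\mu$ and $\underline\mu$ be the largest and smallest of the positive numbers $\mu_n^m(k)$.

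## 4. Rate Region and Optimization Problem

Let $V^m$ be the convex hull of $\{\mu^m(k):k\in K(m)\}$. The rate region is the convex compact set
$$V=\Big\{\sum_m\pi_mv^m:\ v^m\in V^m\text{ for all }m\Big\}.$$
We maximize over $V$ a utility $H$ of one of two types. Neither type is assumed to be monotone.

**Type (I).** $H$ is strictly concave and continuously differentiable on all of $R^N_+$.

**Type (II).** $H(u)=\sum_nH_n(u_n)$, with each $H_n$ strictly concave and continuously differentiable on $(0,\infty)$, and $H_n(y)\to-\infty$ as $y\downarrow0$. Then $H_n'(y)\to+\infty$ as $y\downarrow0$. We set $H_n(0)=-\infty$ and $H_n'(0)=+\infty$.

Giving equal weight to all decisions in each state yields a point of $V$ with positive coordinates. For either type, therefore, $H$ attains a finite maximum on $V$ at a unique point $u^*$, and $\nabla H(u^*)$ is finite. Differentiating along segments issuing from $u^*$ gives
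$$\nabla H(u^*)\cdot(v-u^*)\le0,\qquad v\in V.\tag{2}$$
We fix an optimal static schedule, that is, a representation
$$u^*=\sum_m\pi_mw^m,\qquad w^m\in V^m.\tag{3}$$

## 5. Gradient Scheduling Algorithm

The *score* of a decision $k\in K(m(t))$ in slot $t$ is $\nabla H(X(t))\cdot\mu^{m(t)}(k)$.

**Gradient Algorithm.** Start from any $X(0)\in R^N_+$. In slot $t$, take a decision $k(t)$ of maximal score, deliver $D(t+1)=\mu^{m(t)}(k(t))$, and set
$$X(t+1)=(1-\beta)X(t)+\beta D(t+1).\tag{4}$$

Ties may be broken in any way. We attach a superscript $\beta$ when the parameter needs to be shown.

## 6. Asymptotic Optimality of the Gradient Algorithm

For integers $1\le l_1\le l_2$, define the average throughput
$$U^\beta(l_1,l_2)=\frac1{l_2-l_1+1}\sum_{j=l_1}^{l_2}D^\beta(j).$$
The following results concern the model of §3, with $H$ of type (I) or (II). The suprema also range over the initial switch state and the tie-breaking rule. The initial state may be random, provided that $X^\beta(0)\in A$ almost surely.

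**Theorem 1.** *For every bounded $A\subset R^N_+$ and every $\epsilon>0$, there are $T,T^*>0$ such that*
$$\limsup_{\beta\downarrow0}\ \sup_{X^\beta(0)\in A,\ l_1>T/\beta,\ l_2-l_1>T^*/\beta}E\|U^\beta(l_1,l_2)-u^*\|<\epsilon.\tag{5}$$

Since $\|EU^\beta-u^*\|\le E\|U^\beta-u^*\|$, this contains Theorem 1 of Stolyar (2005). The limit in that statement is read as an upper limit, which is what its proof bounds.

**Corollary 1.** *If $(X^\beta(t),m^\beta(t))$ is a stationary version of the system for each $\beta$, then $ED^\beta(1)\to u^*$ as $\beta\downarrow0$.*

**Theorem 2.** *For every bounded $A\subset R^N_+$ and every $\epsilon>0$, there is $T>0$ such that*
$$\lim_{\beta\downarrow0}\ \sup_{X^\beta(0)\in A,\ t>T/\beta}P\{\|X^\beta(t)-u^*\|>\epsilon\}=0.\tag{6}$$

The proofs are in §8.

## 7. Uniform Attraction of Sample Paths

This section is deterministic. A *run* is any sequence $(m(t),k(t),X(t))$ that obeys the algorithm, with an arbitrary sequence of states. Let $G_m(t)$ be the number of slots $s<t$ with $m(s)=m$.

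**Definition.** A sequence of runs indexed by $\beta\downarrow0$ is *balanced* if
$$\max_{t\le\tau/\beta}\ \beta\,|G^\beta_m(t)-\pi_mt|\to0\qquad\text{for all }m\in M,\ \tau>0.\tag{7}$$

Fix $a\ge\bar\mu$ and put $Q=[0,a]^N$. By (4), a run that starts in $Q$ stays in $Q$. Our Lyapunov function is
$$L(x)=H(u^*)+\nabla H(u^*)\cdot(x-u^*)-H(x).$$
It is convex, and it is continuous as a map from $R^N_+$ to $[0,\infty]$. By strict concavity of $H$, it vanishes only at $u^*$. Since $Q$ is compact,
$$\lambda(\epsilon):=\inf\{L(x):x\in Q,\ \|x-u^*\|\ge\epsilon\}>0\qquad\text{for all }\epsilon>0.\tag{8}$$

**Theorem 3.** *Let $H$ be of type (I) or (II). There is a constant $C$, depending only on $a$, $H$, and the model, such that every balanced sequence of runs starting in $Q$ satisfies*
$$\limsup_{\beta\downarrow0}L\big(X^\beta(\lfloor\tau/\beta\rfloor)\big)\le Ce^{-\tau}\qquad\text{for all }\tau\ge1.\tag{9}$$

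Call $x(\cdot)$ a *fluid path* if some balanced sequence of runs has $X^\beta(\lfloor\tau/\beta\rfloor)\to x(\tau)$ for all $\tau\ge0$. Every fluid sample path of Stolyar (2005) is a fluid path by definition, because (7) is his condition (13). The next statement therefore contains his Theorem 4.

**Corollary 2.** *Let $H$ be of type (I) or (II), and let $A\subset R^N_+$ be bounded. Then $x(\tau)\to u^*$ as $\tau\to\infty$, uniformly over fluid paths with $x(0)\in A$.*

*Proof.* Take $a\ge\bar\mu$ with $A\subseteq[0,a-1]^N$, so that the approximating runs start in $Q$ for small $\beta$. By (9), $L(x(\tau))\le Ce^{-\tau}$ for $\tau\ge1$. Now apply (8). □

The rest of the section proves Theorem 3. We drop the superscript $\beta$ and write $t_0=\lfloor1/\beta\rfloor$.

### 7.1. A One-Slot Inequality

**Lemma 1.** *In any slot of any run in which $\nabla H(X(t))$ is finite,*
$$\nabla L(X(t))\cdot\big(D(t+1)-w^{m(t)}+u^*-X(t)\big)\le-L(X(t)).\tag{10}$$

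*Proof.* Write $x=X(t)$, $d=D(t+1)$, and $m=m(t)$. The chosen decision has maximal score and $w^m\in V^m$, so $\nabla H(x)\cdot(d-w^m)\ge0$. By (3), the point $u^*+\pi_m(d-w^m)$ lies in $V$, so (2) gives $\nabla H(u^*)\cdot(d-w^m)\le0$. Since $\nabla L(x)=\nabla H(u^*)-\nabla H(x)$, we obtain
$$\nabla L(x)\cdot(d-w^m)\le0.$$
Add to this the convexity inequality $\nabla L(x)\cdot(u^*-x)\le L(u^*)-L(x)=-L(x)$. □

### 7.2. Separation from the Boundary for Type (II) Utility Functions

The idea is to find, for each user $i$, one early slot in which $i$ could have been served but the winning score was moderate. In such a slot $X_i$ cannot have been small.

**Lemma 2.** *Let $H$ be of type (II). There is $\eta\in(0,a)$, depending only on $a$, $H$, and the model, such that in every balanced sequence of runs starting in $Q$, for all small $\beta$,*
$$X_i(t)\ge\eta e^{-2\beta t}\qquad\text{for all users }i\text{ and all }t\ge t_0.\tag{11}$$

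*Proof.* Put $c=\min_m\pi_m/(2N)$ and $\theta=c\underline\mu e^{-2}$. For each user, mark the first $\lceil c/\beta\rceil$ slots in which that user is served, or all such slots if there are fewer.

Fix a user $i$, a state $m$, and a decision $k\in K(m)$ that serves $i$. At most $\pi_m/(2\beta)+N$ slots are marked in total, whereas $G_m(t_0)=(\pi_m+o(1))/\beta$ by (7). For small $\beta$, then, there is an unmarked slot $s<t_0$ with $m(s)=m$.

Any user $n$ served in slot $s$ has been served at least $c/\beta$ times before. By (1) and (4), each of those services contributes at least $\beta\underline\mu e^{-2}$ to $X_n(s)$. Hence $X_n(s)\ge\theta$.

Each $H_n'$ is nonincreasing and $X(s)\in Q$. In slot $s$ we therefore have
$$\mu_i^m(k)\,H_i'(X_i(s))-\bar\mu\sum_n|H_n'(a)|\ \le\ \text{score of }k\ \le\ \text{score of }k(s)\ \le\ \bar\mu\sum_n|H_n'(\theta)|.$$
It follows that
$$H_i'(X_i(s))\le(\bar\mu/\underline\mu)\sum_n\big(|H_n'(a)|+|H_n'(\theta)|\big).$$
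Choose $\eta\in(0,a)$ so small that every $H_n'(\eta)$ exceeds the constant on the right. Then $X_i(s)>\eta$, and for $t\ge t_0$,
$$X_i(t)\ge(1-\beta)^{t-s}X_i(s)\ge\eta e^{-2\beta t}.\qquad\square$$

### 7.3. Proof of Theorem 3

Take $\eta$ from Lemma 2 for type (II), and $\eta=0$ for type (I). In both cases (11) holds for small $\beta$. Fix $\tau\ge1$ and let $t_1=\lfloor\tau/\beta\rfloor$. All error terms below are uniform over $t_0\le t\le t_1$.

By (3), the accumulated fluctuation of the static schedule is
$$F(t):=\beta\sum_{s<t}\big(w^{m(s)}-u^*\big)=\sum_m\beta\big(G_m(t)-\pi_mt\big)w^m.$$
Thus $r:=\max_{t\le t_1}\|F(t)\|\to0$ by (7). Define
$$Y(t)=X(t)-F(t)+r\mathbf 1.$$
The constant shift keeps $Y(t)$ in the domain of $L$, because $X_n(t)\le Y_n(t)\le X_n(t)+2r$ for $t\le t_1$. By (4),
$$Y(t+1)-Y(t)=\beta\big(D(t+1)-w^{m(t)}+u^*-X(t)\big),\tag{12}$$
which is $\beta$ times the vector in Lemma 1.

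For small $\beta$ and $t_0\le t\le t_1$, both $X(t)$ and $Y(t)$ lie in the fixed box $[\eta e^{-2\tau},a+1]^N$. On this box $L$ and $\nabla L$ are finite and uniformly continuous. In particular,
$$L(Y(t))=L(X(t))+o(1).\tag{13}$$
For $t_0\le t<t_1$, the segment from $Y(t)$ to $Y(t+1)$ has length $O(\beta)$ and lies within $o(1)$ of $X(t)$. The mean value theorem, then (12) with Lemma 1, and then (13) give
$$\begin{aligned}L(Y(t+1))&=L(Y(t))+\nabla L(X(t))\cdot\big(Y(t+1)-Y(t)\big)+o(\beta)\\&\le L(Y(t))-\beta L(X(t))+o(\beta)\\&=(1-\beta)L(Y(t))+o(\beta).\end{aligned}\tag{14}$$
Iterate (14) over the at most $\tau/\beta$ slots from $t_0$ to $t_1$, and use (13) at both ends:
$$L(X(t_1))\le(1-\beta)^{t_1-t_0}L(X(t_0))+o(1).$$
Here $(1-\beta)^{t_1-t_0}\to e^{1-\tau}$, and $X(t_0)\in[\eta e^{-2},a]^N$ by (11). Hence (9) holds with
$$C=e\,\max\{L(x):x\in[\eta e^{-2},a]^N\}.$$
This constant is finite and depends neither on $\tau$ nor on the runs. □

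## 8. Proofs of Theorems 1 and 2

Choose $a\ge\bar\mu$ so that $A\subseteq Q$.

**Proof of Theorem 2.** Using (8), pick $T\ge1$ with $Ce^{-T}<\lambda(\epsilon)$, and put $l=\lfloor T/\beta\rfloor$. Call a word in $M^l$ *$\beta$-bad* if some run with parameter $\beta$ starts in $Q$, has this word as its first $l$ states, and satisfies $\|X(l)-u^*\|>\epsilon$. Let
$$p_\beta=\max_{m\in M}P\{(m(0),\dots,m(l-1))\text{ is }\beta\text{-bad}\mid m(0)=m\}.$$

We use the strong law for finite irreducible Markov chains: from any initial state, almost surely $G_m(t)/t\to\pi_m$ for all $m$. Fix a state path with this property. Then $\max_{t\le j}|G_m(t)-\pi_mt|=o(j)$ as $j\to\infty$, so every sequence of runs along this path is balanced.

Suppose the initial word of the path were $\beta$-bad for infinitely many $\beta$. The corresponding runs, continued along the path after slot $l-1$, would have $L(X^\beta(l))\ge\lambda(\epsilon)>Ce^{-T}$. This contradicts Theorem 3. So the initial word is almost surely not $\beta$-bad for all small $\beta$, and $p_\beta\to0$ by bounded convergence.

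Now let $t>T/\beta$. Since $X^\beta(t-l)\in Q$, the event $\|X^\beta(t)-u^*\|>\epsilon$ forces the word $(m(t-l),\dots,m(t-1))$ to be $\beta$-bad. By conditioning on $m(t-l)$, this has probability at most $p_\beta$, which proves (6). □

**Proof of Theorem 1.** Let $b=a\sqrt N$ be the diameter of $Q$, and let $h=l_2-l_1+1$. By (4), $D(j)=X(j-1)+(X(j)-X(j-1))/\beta$. Summing over $j$ gives
$$U^\beta(l_1,l_2)=\frac1h\sum_{j=l_1}^{l_2}X^\beta(j-1)+\frac{X^\beta(l_2)-X^\beta(l_1-1)}{\beta h}.\tag{15}$$
Let $T_0$ be the constant of Theorem 2 for accuracy $\epsilon/3$. Since $\|X^\beta(t)-u^*\|\le b$, we have $E\|X^\beta(t)-u^*\|\le\epsilon/3+o(1)$, uniformly over $t>T_0/\beta$ and the initial states.

Take $T=T_0+1$ and $T^*=3b/\epsilon$. In the range of (5), every index $j-1$ in (15) exceeds $T_0/\beta$, and the last term of (15) has norm at most $\epsilon/3$. The left side of (5) is therefore at most $2\epsilon/3$. □

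**Proof of Corollary 1.** By (4), $X_n(t)\le\bar\mu+(1-\beta)^tX_n(0)$. Letting $t\to\infty$ shows that a stationary law of $X$ is supported on $[0,\bar\mu]^N$. Apply Theorem 1 with this cube as $A$, and use $ED^\beta(1)=EU^\beta(l_1,l_2)$. □

## 9. Concluding Remarks

**Comparison with the Original Proof.** The table shows what takes the place of each part of the argument in Stolyar (2005).

| Original argument | Present argument |
|---|---|
| Process-level weak convergence (Theorem 3) | Not needed; the strong law for $m(t)$ suffices |
| Lipschitz limits and the differential inclusion (Lemmas 1 and 2(i)) | Identity (12) |
| Approach to $V$ (Lemma 3) | Not needed, by the choice of $L$ |
| Boundary condition, compactness, and separation from the boundary (Lemmas 2(ii), 2(iii), and 4–7) | The count in Lemma 2 |
| Hitting and trapping near $u^*$ (§9.2) | Lemma 1 and recursion (14) |
| Five-term comparison of averages (§11) | Identity (15) |

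Process-level convergence is a tool of the original proof, and we neither use nor reprove it. The original paper also notes that its results extend to two larger classes of utilities. The present proof covers both.

**Nonstrictly Concave Utility Functions.** Drop strictness from the definitions in §4. Let $V^*$ be the convex compact set of maximizers, and fix $u^*\in V^*$. Lemma 2 is unaffected. The argument of §7.3 needs only two facts about $L$: it is continuously differentiable on the boxes used there, and (10) holds for some vectors $w^m$, with their average $w=\sum_m\pi_mw^m$ in place of $u^*$. Both facts hold for the following choices.

- $L(x)=H(u^*)-H(x)$, with $w^m$ as in (3).
- $L(x)=\zeta\cdot(x-w)$, where $\|\zeta\|=1$ and $w^m$ maximizes $\zeta\cdot v$ over $V^m$.

Indeed, in each case $L$ is convex, $L(w)=0$, and $\nabla L(X(t))\cdot(D(t+1)-w^{m(t)})\le0$. In the second case $\zeta\cdot w=\max_{v\in V}\zeta\cdot v$, and the constant in (9) is at most $ea\sqrt N$ for every $\zeta$.

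Consequently, for one constant $C$ and all $\tau\ge1$, every limit point $y$ of $X^\beta(\lfloor\tau/\beta\rfloor)$ along a balanced sequence starting in $Q$ satisfies
$$H(y)\ge H(u^*)-Ce^{-\tau},\qquad\rho(y,V)\le Ce^{-\tau}.$$
These inequalities define compact subsets of $Q$ that decrease to $V^*$ as $\tau\to\infty$. For large $\tau$ they therefore force $\rho(y,V^*)<\epsilon$, which replaces the use of (8) and (9). The function $\rho(\cdot,V^*)$ is convex and 1-Lipschitz, so (15) applies as before. Theorems 1 and 2 and both corollaries thus hold with distance to $V^*$ in place of distance to $u^*$.

**Mixed Utility Functions.** Suppose that some terms $H_n$ of a type (II) utility are instead continuously differentiable on $[0,\infty)$. The proof of Lemma 2 still gives (11) for every singular coordinate $i$. In §7.3, take $0$ as the lower endpoint of the boxes in the other coordinates. Nothing else changes.

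**Other State Processes.** The Markov assumption enters only in the proof of Theorem 2. Suppose instead that $m(t)$ is a fixed stationary ergodic process on the finite set $M$, with marginals $\pi_m>0$. The ergodic theorem then supplies $G_m(t)/t\to\pi_m$ almost surely, and the probability of a $\beta$-bad word does not depend on its starting time. Theorems 1 and 2 therefore hold in this setting as well.
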